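# Optimal rates for robust equivariant regression in systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector mode regression is robust and respects the passage from structural to reduced form, but its rate of convergence deteriorates with the number of equations. We ask how much can be gained by changing both the estimator and the measure of location. We allow every continuous measure that has a sublinear influence function and is equivariant under changes of origin, units and sign, and under the contemporaneous effects permitted by a given directed graph. The setting is a stationary first-order vector autoregression whose conditional error densities have $s\geq2$ derivatives, lie near a Student density, and may depend on the past in any way. We find the best possible minimax rate for each reduced-form coefficient. An equation with $d$ ancestors has exponent $s/(2s+d)$, or $(s-1)/(2s+d+1)$ if it lies on a cycle, and it inherits any smaller exponent from its ancestors. One measure, built from conditional medians and modes, attains all these bounds. With $s=3$ and $G$ equations, the best rate for the whole system is $T^{-2/(6+G)}$ under full feedback and $T^{-3/(5+G)}$ in the fully recursive case.

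JEL classification code: C13, C14, C32.

Key words: Curse of dimensionality, Equivariance, Minimax lower bound, Mode regression, Simultaneous equations.

## 1. INTRODUCTION

A measure of location for a system of simultaneous equations should give the same model whether it is applied to the structural errors or to the reduced-form errors. The mean has this property but is sensitive to outliers. The vector of marginal medians is robust but lacks the property. Kemp, Parente, and Santos Silva (2015, 2020), henceforth KPS, point out that the multivariate mode has both virtues, and they develop mode regression for dynamic systems.[^1] The cost is slow convergence: with $G$ equations and three derivatives of the error density, their rate approaches $T^{-2/(6+G)}$.

A better estimator of the mode cannot be expected to help much, because this rate is already optimal for the mode of a density (Has'minskii, 1979; Tsybakov, 1990). However, a researcher who chose the mode for the two virtues above could use any other measure that shares them. There are many affine equivariant robust measures, and the choice is wider still when exclusion restrictions limit the transformations that have to be respected. Lower bounds for a given functional, such as those just cited or those of Stone (1980) for regression at a point, say nothing about the best choice.

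In this paper we prove a lower bound that holds for all estimators and all continuous, equivariant measures with sublinear influence. As in KPS, the conditional error density is smooth, but its dependence on the past is unrestricted. The bound is determined by the graph of contemporaneous effects, and we show that it is attained for every coefficient. Under full feedback no such measure improves on the exponent of KPS. With enough exclusion restrictions the exponent can be improved, but the curse of dimensionality remains even in recursive systems: a single endogenous regressor rules out uniform $\sqrt T$-consistency.

The closest impossibility result known to us is that equivariance under all affine maps, singular ones included, forces a multivariate sample location to be the mean (Obenchain, 1971; see Dudley, 2006). That result does not concern rates or exclusion restrictions. Our proof borrows the separation argument for scalar functionals with convex level sets (Osband, 1985; Steinwart, Pasin, Williamson, and Zhang, 2014). We do not assume convex level sets, and we use a reflection to avoid the vector case, where that property is less informative (Frongillo and Kash, 2015). We also use random labelling of a fine partition, in the spirit of Robins and Ritov (1997). In recursive systems, the measure that attains our bound is the median case of the iterated conditional quantiles of Chesher (2003).

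Section 2 states the results, Section 3 applies them to familiar systems, Section 4 examines the assumptions, and Section 5 concludes. Proofs are in the appendix.

[^1]: References to assumptions and sections of KPS follow the 2015 version.

## 2. MAIN RESULTS

### 2.1. Model and estimator

Consider $G\geq2$ structural equations $B_0Y_t=\Pi_0Z_t+V_t$, with reduced form

$$Y_t=A_0Z_t+U_t. \tag{1}$$

Let $\mathcal F_{t-1}$ be generated by $Z_t$ and all earlier observations, and let $f_t$ be the density of $U_t$ given $\mathcal F_{t-1}$. We observe $\{(Y_t,Z_t)\}_{t=1}^T$. Row $g$ of $A_0$ is denoted by $a_g$, its entries by $a_{gk}$, and the Euclidean norm of any array by $\|\cdot\|$.

Draw an arrow $j\to g$, for $j\neq g$, if variable $j$ may enter equation $g$ contemporaneously. The set $\mathrm{an}(g)$ of *ancestors* of $g$ consists of all $j\neq g$ with a directed path to $g$. Let $d_g$ be its size. Put $\iota_g=1$ if $g$ lies on a directed cycle and $\iota_g=0$ otherwise, and define

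$$\rho_g=\frac{s-\iota_g}{2s+d_g+\iota_g},\qquad r_g=\min\{\rho_j:\ j\in\mathrm{an}(g)\cup\{g\}\}, \tag{2}$$

where the integer $s\geq2$ is the number of derivatives of the error density.

Let $\mathbb B$ be the group of nonsingular matrices $B$ with $B_{gj}=0$ unless $j\in\mathrm{an}(g)\cup\{g\}$. This is the group generated by the admissible structural matrices and by changes of units and sign.[^2] If a measure of location is equivariant under $\mathbb B$, it centres $V_t$ at zero exactly when it centres $U_t$ at zero.

[^2]: By Gaussian elimination, $\mathbb B$ is generated by diagonal matrices and the shears $I+be_ge_j'$ with $j\in\mathrm{an}(g)$, where $e_j$ is the $j$-th unit vector. Each such shear is an iterated commutator of shears along the arrows of a path.

The following *median–mode* $\mu^\circ$ will turn out to be optimal. Divide the variables into blocks, the strongly connected components of the graph, and order the blocks so that ancestors come first. For a block $J$, let $I$ be the set of its ancestors outside $J$, and let $f_{I\cup J}$ be the corresponding marginal of a density $f$. Given $\mu_I^\circ$, consider the section

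$$x_J\mapsto f_{I\cup J}(\mu_I^\circ,x_J).$$

Define $\mu_J^\circ$ as the median of the normalized section if $J$ is a singleton, and as its mode otherwise. For smooth $f$, the point $\mu^\circ(f)$ is a zero of the vector function $F(f,\cdot)$ with blocks

$$F_J(f,x)=\begin{cases}\displaystyle\int\operatorname{sgn}(v)\,f_{I\cup J}(x_I,x_J+v)\,dv,&|J|=1,\\[2mm] \nabla_{x_J}f_{I\cup J}(x_I,x_J),&|J|>1.\end{cases} \tag{3}$$

To estimate the model $\mu^\circ(f_t)=0$, take a continuously differentiable, compactly supported kernel $\mathcal K$ on $\mathbb R$ with integral one and vanishing moments of orders $1,\dots,s-1$. Put $\delta_j=T^{-1/(2s+d_j+\iota_j)}$ and $\mathcal K_j(v)=\delta_j^{-1}\mathcal K(v/\delta_j)$, and define

$$\zeta_j(x)=\prod_{l\in\mathrm{an}(j)}\mathcal K_j(x_l)\times\begin{cases}\operatorname{sgn}(x_j),&\iota_j=0,\\ -\mathcal K_j'(x_j),&\iota_j=1.\end{cases}$$

Fix a trimming constant $M$ and a compact parameter space $\mathcal A$ of positive diameter containing $A_0$. To estimate $a_g$, delete all equations outside $\mathrm{an}(g)\cup\{g\}$, along with the corresponding rows of $A$ and components of $\zeta$. Then minimize the norm of

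$$S_T(A)=T^{-1}\sum_{t=1}^T\zeta(Y_t-AZ_t)Z_t'\,1_t,\qquad 1_t=1\{\|Z_t\|\leq M\}, \tag{4}$$

over a maximal $T^{-r_g}$-separated subset of the remaining parameter space. Let $\widehat a_g$ be row $g$ of a minimizer.

### 2.2. Asymptotic results

Fix $\nu>2G+4$ and the Student-type density $\phi(x)\propto(1+\|x\|^2)^{-\nu/2}$ on $\mathbb R^G$. For functions with $s$ continuous derivatives, put

$$\|w\|_*=\max_{|\alpha|\leq s}\ \sup_x\ |\partial^\alpha w(x)|/\phi(x).$$

For $0<\eta\leq1/2$, let $\mathcal O_\eta$ be the set of densities with $\|f-\phi\|_*<\eta$. A measure of location is a map $\mu:\mathcal O_\eta\to\mathbb R^G$. It need not be defined elsewhere, and $\eta$ may be arbitrarily small. We make three assumptions.

**A1.** *(Equivariance)* If $B\in\mathbb B$, $b\in\mathbb R^G$, and the densities $f$ of $X$ and $\tilde f$ of $BX+b$ both belong to $\mathcal O_\eta$, then $\mu(\tilde f)=B\mu(f)+b$.

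**A2.** *(Continuity)* $\mu$ is continuous with respect to $\|\cdot\|_*$.

**A3.** *(Robustness)* For every infinitely differentiable density $q$ with compact support,

$$\mathrm{IF}_q(y)\equiv\limsup_{\lambda\downarrow0}\lambda^{-1}\left\|\mu\big((1-\lambda)\phi+\lambda q(\cdot-y)\big)\right\|=o(\|y\|)\quad\text{as }\|y\|\to\infty.$$

Taking $B=-I$ in A1 gives $\mu(\phi)=0$, so $\mathrm{IF}_q$ is the size of a smoothed version of Hampel's (1974) influence function. For the mean it grows like $\|y\|$, and A3 asks only for slower growth. Assumption A2 is weaker than continuity in total variation. We do not require $\mu$ to be differentiable or to minimize an expected loss.

Let $\mathcal P(\mu,\eta)$ be the set of strictly stationary ergodic processes satisfying (1) with

$$Z_t=(1,Y_{t-1}')',\qquad\|A_0\|\leq1/2,\qquad f_t\in\mathcal O_\eta,\qquad\mu(f_t)=0\quad\text{a.s.}$$

When $s=3$, $\eta$ is small and $\mu$ is the mode, these processes satisfy the stationarity, density and moment conditions of KPS. A lower bound over this small class also holds over every larger one.

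**Theorem 1 (Lower Bound)** *Under A1–A3, for every entry $a_{gk}$ of $A_0$, whether an intercept or an autoregressive coefficient, there is $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\widetilde a}\ \sup_{\mathcal P(\mu,\eta)}\Pr\left(|\widetilde a-a_{gk}|\geq cT^{-r_g}\right)\geq\frac14,$$

*where the infimum is over all estimators.*

The proof has two cases. If a suitably symmetric mixture of centred densities can fail to be centred, rapid variation of $f_t$ with the past can imitate a change in $A_0$. Otherwise, centred densities satisfy a generalized linear moment condition. Equivariance forces the moment function to be affine in $x_g$ wherever the error of some ancestor is nonzero, and robustness then forces it to vanish there. Only observations near a subspace of codimension $d_g$ are therefore informative. A cycle adds one to the codimension and costs one derivative.

The upper bound allows general regressors, and the errors need not be close to $\phi$.

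**A4.** *(Conditional Density)* There is $L<\infty$ such that, almost surely for all $t$, $\|f_t\|_*\leq L$ and

$$-x_J'F_J(f_t,x)\geq\|x_J\|^2/L$$

for every block $J$ and every $x$ with $x_I=0$ and $\|x_J\|\leq M\operatorname{diam}(\mathcal A)$.

For a singleton block, the inequality holds for some $L$ if the section has median zero and is uniformly bounded away from zero on this range. For a larger block, it says that the section decreases along rays from a nondegenerate maximum at zero.

**Theorem 2 (Upper Bound)** *Assume A4, fix $\kappa>0$, and let $\mathcal E_T$ be the event that the smallest eigenvalue of $T^{-1}\sum_tZ_tZ_t'1_t$ is at least $\kappa$. Then, for all $g$, $T$ and $b>0$,*

$$\Pr\left(\|\widehat a_g-a_g\|>bT^{-r_g},\ \mathcal E_T\right)\leq Ce^{-cb^2}.$$

*The positive constants depend only on the graph and on $s,\nu,L,M,\kappa,\mathcal K$ and $\mathcal A$.*

In particular, under A4, $\widehat a_g-a_g=O_p(T^{-r_g})$ for stationary ergodic data whenever $\mathrm E(Z_tZ_t'1_t)$ is nonsingular. The next result shows that the two bounds meet.

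**Theorem 3 (Sharpness)** *For all sufficiently small $\eta$, the median–mode is well defined on $\mathcal O_\eta$ and satisfies A1–A3, with $\mathrm{IF}_q$ bounded for each $q$. With $M=2$ and $\mathcal A=\{A:\|A\|\leq1/2\}$, for every $g$,*

$$\lim_{b\to\infty}\ \limsup_{T\to\infty}\ \sup_{\mathcal P(\mu^\circ,\eta)}\Pr\left(\|\widehat a_g-a_g\|>bT^{-r_g}\right)=0.$$

Thus $T^{-r_g}$ is the best minimax rate that a measure satisfying A1–A3 can have for any coefficient of equation $g$.

## 3. SYSTEMS OF LINEAR SIMULTANEOUS EQUATIONS

Table 1 evaluates (2) at $s=3$, the smoothness used by KPS.

Table 1: Best exponent for the hardest equation

| Contemporaneous structure | Exponent | A measure attaining it |
|---|---|---|
| Seemingly unrelated equations | $1/2$ | Marginal medians |
| One variable drives all the others | $3/7$ | Iterated medians |
| Fully recursive system | $3/(5+G)$ | Iterated medians |
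| Separate supply and demand pairs | $1/4$ | Mode of each pair |
| Full feedback | $2/(6+G)$ | Joint mode |

The last row shows that, under full feedback, the exponent approached by KPS is optimal across all measures satisfying A1–A3. In general $r_g\geq2/(6+G)$, with equality exactly when $g$ lies on a cycle and every other variable is its ancestor. For all other equations, changing the measure gives a polynomial improvement. It also changes the estimand, unless the two measures agree, as they do for centrally symmetric unimodal errors.

What matters is the number of ancestors, not the number of included regressors. The chain $1\to2\to\dots\to G$ has at most one endogenous regressor per equation, yet it is as hard as a fully recursive system. Adding the arrow $G\to1$ makes it as hard as an unrestricted system. Slow rates also travel downstream: if a supply and demand pair drives a third variable, then $\rho_3=3/8$ but $r_3=1/4$.

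These bounds are compatible with the faster rates known under stronger restrictions. Section 3 of KPS avoids the dependence on $G$ in recursive systems by assuming conditionally independent structural errors. Ma and Koenker (2006) obtain $\sqrt T$-consistency by specifying conditional quantiles parametrically at all values of the ancestors. The condition $\mu^\circ(f_t)=0$ restricts them at only one value, and its rate in recursive systems is accordingly that of a nonparametric conditional median at a point (Chaudhuri, 1991).

## 4. THE ROLE OF THE ASSUMPTIONS

The growth condition in A3 is sharp. The mean satisfies A1 and A2, has influence of order $\|y\|$, and is estimated at the parametric rate by least squares. On the other hand, allowing influence of order $\|y\|^{0.99}$ yields no better rate than requiring bounded influence. There is thus no gradual trade-off between this kind of robustness and the exponent.

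Equivariance under contemporaneous effects is also needed. Without it, Theorem 3 for the graph with no arrows gives the parametric rate.

Less obviously, equivariance under changes of units cannot be omitted. Section A2 of the appendix constructs a measure for the system $1\to2$ that has bounded influence and is equivariant under translations, sign changes and triangular matrices with unit diagonal. Its coefficients are uniformly $\sqrt T$-estimable over a small fixed neighbourhood of zero. Theorem 1 would exclude this under A1, since its proof uses only coefficient matrices that tend to zero.

## 5. CONCLUDING REMARKS

When the error distribution may depend freely on the past, the curse of dimensionality in vector mode regression comes from combining robustness with equivariance. Exclusion restrictions reduce it by exactly the amount given in (2).

Our results concern rates for the reduced form. The grid estimator serves to establish attainability, and we have not studied its limiting distribution or its efficient computation. Theorem 1 uses equivariance under sign changes, so it does not cover asymmetric measures such as noncentral quantiles. It also leaves open what can be achieved when $f_t$ is a smooth function of a few lags.

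## APPENDIX

### A1. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and $C_c^\infty$ is the space of smooth, compactly supported test functions. Write

$$\tau_yw=w(\cdot-y),\qquad\pi_Bw=|\det B|^{-1}w(B^{-1}\cdot).$$

Let $\mathbb V$ be the linear span of $C_c^\infty$ and all the functions $\tau_y\pi_B\phi$, normed by $\|\cdot\|_*$. The bounds $\|\nabla\ln\phi\|\leq\nu$ and $|\partial^\alpha\phi(x)|\leq C_\alpha(1+\|x\|)^{-|\alpha|}\phi(x)$ give the following facts.

**(F1)** $\|\tau_yw\|_*\leq e^{\nu\|y\|}\|w\|_*$. The operators $\pi_B$ are bounded, uniformly for $B$ near $I$, and sign changes are isometries.

**(F2)** For $w\in\mathbb V$, the map $(B,y)\mapsto\tau_y\pi_Bw$ is locally Lipschitz in norm.

**(F3)** $\tau_y\phi-\phi$ is a norm limit of test functions. Indeed, it and its derivatives are $O(\phi(x)/\|x\|)$ at infinity, so smooth truncations converge.

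Put $N=\{f\in\mathcal O_\eta:\mu(f)=0\}$. For a fixed equation $g$, write $u=x_g$, and let $R$ change the sign of every coordinate except $u$. Call $w$ *axial* if $\pi_Rw=w$, and put $w^\sharp=(w+\pi_Rw)/2$. By A1, an axial $f\in\mathcal O_\eta$ has $\mu(f)=m(f)e_g$ for a scalar $m(f)$. The two cases of the lower bound depend on whether the following condition holds.

**(M)** Every axial density that is a finite mixture of members of $N$ belongs to $N$.

The theorems are proved first, followed by the lemmas needed for Theorem 1.

**Proof of Theorem 1** Choose $j\in\mathrm{an}(g)\cup\{g\}$ with $\rho_j=r_g$. If $j=g$, the result follows from Lemma 5, because an estimator defines a test by selecting the nearer of the two values of $a_{gk}$.

If $j\neq g$, let $B=I+be_ge_j'$. By (F1) and (F2), we can fix $b>0$ and $\eta'\leq\eta$ so small that $\pi_B\mathcal O_{\eta'}\subset\mathcal O_\eta$. Apply Lemma 5 to the entry $(j,k)$ and the restriction of $\mu$ to $\mathcal O_{\eta'}$, and then replace $Y_t$ by $BY_t$. This invertible transformation leaves the testing problem unchanged.

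The new error densities belong to $N$ by A1, and the new coefficient matrix is $BA_0\operatorname{diag}(1,B^{-1})$. Hence the transformed processes belong to $\mathcal P(\mu,\eta)$ for large $T$. Their $(g,k)$ coefficient is $0$ under one hypothesis and $bc_0T^{-r_g}$ under the other, which proves the result. □

**Proof of Theorem 2** We work in the subsystem $\mathrm{an}(g)\cup\{g\}$ and put $\epsilon=T^{-r_g}$. Integrals of $\phi$ over translates of coordinate subspaces are uniformly bounded. Differentiating under the integral sign therefore gives

$$\sup_x|\partial^\alpha F_j(w,x)|\leq C\|w\|_*,\qquad|\alpha|\leq s-\iota_j. \tag{5}$$

First, we bound the population moments. Number the blocks $J_1,J_2,\dots$, with ancestors first. For $\|x\|\leq M\operatorname{diam}(\mathcal A)$, A4 and (5) imply

$$-x_{J_l}'F_{J_l}(f_t,x)\geq\frac{\|x_{J_l}\|^2}{2L}-C\sum_{l'<l}\|x_{J_{l'}}\|^2.$$

Multiply by $\lambda^l$, for a sufficiently small fixed $\lambda>0$, and sum over $l$. This gives a fixed positive diagonal matrix $W$ such that

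$$-x'WF(f_t,x)\geq c\|x\|^2. \tag{6}$$

By continuity, (6) implies $F(f_t,0)=0$. Put $\Delta=A-A_0$ and $\bar S_T(A)=T^{-1}\sum_tF(f_t,\Delta Z_t)Z_t'1_t$. On $\mathcal E_T$, (6) yields $-\operatorname{trace}(\Delta'W\bar S_T(A))\geq c\kappa\|\Delta\|^2$. Together with (5), this shows that on $\mathcal E_T$

$$c_1\|\Delta\|\leq\|\bar S_T(A)\|\leq C\|\Delta\|. \tag{7}$$

Second, we bound the sampling error. The conditional mean of $\zeta_j(U_t-x)$ is a product-kernel smoothing of $F_j(f_t,\cdot)$ at $x$; when $\iota_j=1$ this follows by integration by parts. By (5) and Taylor's theorem, the smoothing error is at most

$$C\delta_j^{s-\iota_j}=CT^{-\rho_j}\leq C\epsilon.$$

Both the supremum and the conditional second moment of $|\zeta_j(U_t-x)|$ are at most

$$C\delta_j^{-d_j-3\iota_j}=CT^{1-2\rho_j}\leq CT\epsilon^2.$$

Freedman's (1975) inequality states that martingale differences bounded by $a$, with total conditional variance at most $v$, satisfy $\Pr(|\sum_tX_t|\geq z)\leq2\exp\{-z^2/(2v+2az)\}$. Applying it to each entry gives, for fixed $A$ and positive $z$ in any fixed bounded interval,

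$$\Pr\left(\|S_T(A)-\bar S_T(A)\|\geq C\epsilon+z\right)\leq Ce^{-cz^2/\epsilon^2}. \tag{8}$$

Third, we sum over the grid. It suffices to consider large $b$ with $b\epsilon\leq\operatorname{diam}(\mathcal A)$. Some grid point $A^*$ lies within $\epsilon$ of $A_0$. By (7) and (8), on $\mathcal E_T$ it satisfies $\|S_T(A^*)\|<c_1b\epsilon/2$, outside an event of probability $Ce^{-cb^2}$. Likewise, a grid point with $\|\Delta\|>b\epsilon$ satisfies $\|S_T(A)\|\geq c_1\|\Delta\|/2$, outside an event of probability $Ce^{-c\|\Delta\|^2/\epsilon^2}$.

The number of grid points within $n\epsilon$ of $A_0$ is bounded by a fixed polynomial in $n$. The exceptional probabilities therefore sum to at most $Ce^{-cb^2}$. Outside these events, the minimizer lies within $b\epsilon$ of $A_0$. □

**Proof of Theorem 3** First, we show by induction over the blocks that $\mu^\circ$ is well defined on $\mathcal O_\eta$ for small $\eta$, and tends to zero uniformly as $\eta\to0$. Suppose this holds for $\mu_I^\circ$. Then $f_{I\cup J}(\mu_I^\circ,\cdot)$ is positive and approaches $\phi_{I\cup J}(0,\cdot)$, both in $L^1$ and uniformly with two derivatives. The limit is a Student-type function with median zero and a well-separated maximum at zero, where its Hessian is negative definite. The median or mode of the section is therefore unique and tends to zero.

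For A1, note that $I$ and $I\cup J$ each contain the ancestors of their members. Hence $x\mapsto Bx+b$ acts on these coordinates as

$$(x_I,x_J)\mapsto(B_{II}x_I+b_I,\ B_{JI}x_I+B_{JJ}x_J+b_J),$$

with $B_{II}$ and $B_{JJ}$ nonsingular. The new section at $B_{II}\mu_I^\circ+b_I$ is proportional to the image of the old one under $x_J\mapsto B_{JI}\mu_I^\circ+B_{JJ}x_J+b_J$. Equivariance follows by induction from that of the scalar median and of the mode.

Second, $F_j(\phi,x)$ is odd in $x_j$ and even in the other coordinates. The Jacobian of $F(\phi,\cdot)$ at zero is thus diagonal, and by (3) its diagonal entries are negative. By (5), for small $\eta$ the Jacobian of $F(f,\cdot)$ stays close to this matrix on a fixed ball about zero. Since $F(f,\mu^\circ(f))=0$ and $F$ is linear in $f$,

$$\|\mu^\circ(f)-\mu^\circ(\tilde f)\|\leq C\|F(f-\tilde f,\mu^\circ(\tilde f))\|. \tag{9}$$

With (5), this proves A2. Taking $\tilde f=\phi$ gives $\mathrm{IF}_q(y)\leq C\|F(q,-y)\|\leq C\|q\|_*$, which proves A3.

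Third, the inequality in A4 holds for $\phi$ on any bounded range, by (3). If $\mu^\circ(f)=0$, then

$$\|F(f,x)-F(\phi,x)\|=\|F(f-\phi,x)-F(f-\phi,0)\|\leq C\eta\|x\|.$$

For small $\eta$, A4 therefore holds with a common $L$ throughout $\mathcal P(\mu^\circ,\eta)$.

It remains to find $\kappa$ such that $\Pr(\mathcal E_T)\to1$ uniformly. We have $\|Y_t\|\leq(1+\|Y_{t-1}\|)/2+\|U_t\|$, and the conditional second moments of $U_t$ are uniformly bounded. Iteration and stationarity give $\mathrm E\|Y_0\|\leq C$, while summation gives

$$T^{-1}\sum_{t=0}^{T-2}\|Y_t\|\leq1+2T^{-1}\|Y_0\|+2T^{-1}\sum_{t=1}^T\|U_t\|.$$

By Chebyshev's inequality for martingale differences, the right side is at most a constant $C_1$ with probability tending uniformly to one. In that event, $\|Y_{t-2}\|\leq2C_1$ for at least $T/2-1$ indices $t\in\{2,\dots,T\}$.

At each such index, the conditional density of $Y_{t-1}$ is bounded away from zero on the unit ball. Thus $\mathrm E(Z_tZ_t'1_t\mid\mathcal F_{t-2})\geq\kappa_1I$ for a fixed $\kappa_1>0$. The deviations of $Z_tZ_t'1_t$ from these conditional means are bounded martingale differences, so their average tends to zero in probability, uniformly over the class. Take $\kappa=\kappa_1/4$ and apply Theorem 2. □

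**Lemma 1** *Assume A1, A2 and (M). There are $\eta_1\in(0,\eta]$ and a continuous linear functional $\ell$ on $\mathbb V$, with $\ell(w)=\ell(w^\sharp)$, such that:*

*(i) $\ell(f)=0$ for all $f\in N\cap\mathbb V$;*

*(ii) every axial $f\in\mathcal O_{\eta_1}\cap\mathbb V$ with $\ell(f)=0$ belongs to $N$;*

*(iii) $\ell$ does not vanish identically on $C_c^\infty$.*

**Proof.** By A2, (F1) and (F2), choose $\eta_1$ so that $\tau_{-\mu(f)}\tilde f\in\mathcal O_\eta$ for all $f,\tilde f\in\mathcal O_{\eta_1}$. Let $\mathbb H$ be the affine space of axial members of $\mathbb V$ with integral one. Then $O=\mathbb H\cap\mathcal O_{\eta_1}$ is an open ball in $\mathbb H$.

The level sets of $m$ in $O$ are convex. To see this, translate two densities with the same location into $N$, apply (M), and translate back. A continuous function on an interval whose level sets are intervals is monotone, so $m$ is monotone on every segment in $O$. Consequently

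$$O_+=\{f\in O:m(f)>0\},\qquad O_-=\{f\in O:m(f)<0\}$$

are disjoint open convex sets. Both contain translates of $\phi$.

By the Hahn–Banach theorem, some continuous affine function $f\mapsto\ell_0(f-\phi)+a$ on $\mathbb H$, with $\ell_0$ linear, is positive on $O_+$ and negative on $O_-$. Extend it to $\mathbb V$ by

$$\ell(w)=\ell_0\Big(w^\sharp-\phi\int w\Big)+a\int w.$$

Property (ii) is immediate.

If $f\in O$ and $m(f)=0$, its small translates along $\pm e_g$ lie in $O_\pm$ and converge to $f$ by (F2). Hence $\ell(f)=0$, and in particular $\ell(\phi)=0$. For general $f\in N\cap\mathbb V$, the density $(1-\lambda)\phi+\lambda f^\sharp$ is an axial mixture of $\phi$, $f$ and $\pi_Rf$. It belongs to $N$ by (M), and to $O$ for small $\lambda>0$. This proves (i).

Finally, $\ell(\tau_{\theta e_g}\phi-\phi)>0$ for small $\theta>0$, so (iii) follows from (F3). □

**Lemma 2** *Assume A1–A3 and (M), and let $\psi$ be the Schwartz distribution obtained by restricting $\ell$ to $C_c^\infty$. Put $D=\mathrm{an}(g)$ if $\iota_g=0$, and $D=\mathrm{an}(g)\cup\{g\}$ if $\iota_g=1$. Then $\psi$ is odd in $u$ and is supported on $\{x:x_D=0\}$.*

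**Proof.** For a test function $w$ and small $\lambda>0$, consider the density

$$f_\lambda=(\phi+\lambda w)\Big/\Big(1+\lambda\int w\Big).$$

If $w(-x)=w(x)$, then $f_\lambda\in N$ by A1, so $\ell(w)=0$. Thus $\psi$ is odd under $x\mapsto-x$. Since it is invariant under $R$, it is odd in $u$.

First, we derive differential equations for $\psi$. Let $w$ be an axial test function with $\ell(w)=0$. By Lemma 1(ii), $f_\lambda\in N$. For every $B\in\mathbb B$ near $I$, both $\pi_B\phi$ and, for small $\lambda$, $\pi_Bf_\lambda$ belong to $N$. Lemma 1(i) gives

$$\ell(\pi_Bw)=0.$$

Differentiate this identity at $b=0$: once along $B=I+be_ge_g'$, twice along $B=I+be_ge_j'$ when $j\in\mathrm{an}(g)$, and twice along $B=I+be_je_g'$ when $g\in\mathrm{an}(j)$. We obtain $\ell(\mathcal Lw)=0$ for the respective operators

$$\mathcal L=u\partial_u,\qquad\mathcal L=x_j^2\partial_u^2,\qquad\mathcal L=u^2\partial_j^2.$$

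Each commutes with $\pi_R$. Hence $\ell\circ\mathcal L$ vanishes on the entire kernel of $\ell$ in $C_c^\infty$, and is a multiple of $\ell$ there. Taking adjoints, we find constants such that

$$u\partial_u\psi=\beta\psi,\qquad x_j^2\partial_u^2\psi=\beta_j\psi,\qquad u^2\partial_j^2\psi=\tilde\beta_j\psi.$$

Apply $u\partial_u$ to the second equation. By the first equation, the left side is multiplied by $\beta-2$ and the right side by $\beta$. Since $\psi\neq0$, it follows that $\beta_j=0$. In the third equation the factors are $\beta+2$ and $\beta$, so $\tilde\beta_j=0$. Therefore

$$x_j^2\partial_u^2\psi=0\quad\text{if }j\in\mathrm{an}(g),\qquad u^2\partial_j^2\psi=0\quad\text{if }g\in\mathrm{an}(j). \tag{10}$$

Second, we use robustness. For a density $q\in C_c^\infty$, let $x_\lambda$ be the location of $(1-\lambda)\phi+\lambda\tau_yq$. By A2, $x_\lambda\to0$. For small $\lambda$, the translate of this mixture by $-x_\lambda$ belongs to $N\cap\mathbb V$. Lemma 1(i) and (F2) give

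$$\lambda|\ell(\tau_{y-x_\lambda}q)|\leq|\ell(\tau_{-x_\lambda}\phi)|\leq C\|x_\lambda\|,$$

with $C$ independent of $y$. Dividing by $\lambda$ and passing to the limit,

$$|\ell(\tau_yq)|\leq C\,\mathrm{IF}_q(y)=o(\|y\|). \tag{11}$$

Third, let $j\in\mathrm{an}(g)$ and let $q$ be supported in $\{x_j\neq0\}$. The function $z\mapsto\ell(\tau_{ze_g}q)$ is affine by (10), and hence constant by (11). Such densities span the test functions on $\{x_j\neq0\}$, so $\partial_u\psi=0$ on that set.

Every test function on that set which is odd in $u$ is the $u$-derivative of another, and is therefore annihilated by $\psi$. Those even in $u$ are annihilated because $\psi$ is odd. Thus $\psi=0$ on $\{x_j\neq0\}$ for each $j\in\mathrm{an}(g)$, which proves the lemma when $\iota_g=0$.

If $\iota_g=1$, choose $j\in\mathrm{an}(g)$ with $g\in\mathrm{an}(j)$. For a test function $w$ supported in $\{u\neq0\}$, the function $z\mapsto\ell(\tau_{ze_j}w)$ is affine by (10). It vanishes for large $z$, because the support then lies in $\{x_j\neq0\}$. Hence $\ell(w)=0$, so $\psi$ also vanishes on $\{u\neq0\}$. □

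**Lemma 3** *Under A1–A3 and (M), there is a measurable family $f_\theta\in N$, $\theta\in\mathbb R$, whose Kullback–Leibler divergences satisfy*

$$\mathrm{KL}(\phi,\tau_{\theta e_g}f_\theta)\leq C|\theta|^{1/\rho_g}.$$

**Proof.** Write $\iota=\iota_g$ and $d=d_g$. By Lemma 1(iii), there is a test function $\omega$ with $\ell(\omega)=1$. The symmetries of $\psi$ allow us to take $\omega$ axial and odd in $u$.

Let $\chi$ be a smooth, compactly supported function of $x_D$, even in each coordinate and equal to one near zero. If $D$ is empty, take $\chi=1$. For $0<h\leq1$, put $\omega_h(x)=\omega(x)\chi(x_D/h)$. This function is axial and has integral zero, and Lemma 2 gives $\ell(\omega_h)=1$. Since $|D|=d+\iota$ and $|\omega(x)|\leq C|u|$,

$$\|\omega_h\|_*\leq Ch^{\iota-s},\qquad\int\omega_h^2\leq Ch^{d+3\iota}.$$

For $0<|\theta|\leq\theta_0$, define

$$f_\theta=\tau_{-\theta e_g}\phi-\ell(\tau_{-\theta e_g}\phi)\,\omega_h,\qquad h=(\Lambda|\theta|)^{1/(s-\iota)}.$$

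The coefficient of $\omega_h$ is $O(|\theta|)$, so $\|f_\theta-\phi\|_*\leq C|\theta|+C/\Lambda$. Choose $\Lambda$ large, and then $\theta_0\leq1/\Lambda$ small, to make this less than $\eta_1$. Then $f_\theta$ is an axial density with $\ell(f_\theta)=0$, so $f_\theta\in N$ by Lemma 1(ii).

The densities $\phi$ and $\tau_{\theta e_g}f_\theta$ differ only on a fixed compact set, where both are bounded away from zero. Bounding the divergence by the chi-squared distance gives

$$\mathrm{KL}(\phi,\tau_{\theta e_g}f_\theta)\leq C\theta^2h^{d+3\iota}\leq C|\theta|^{2+(d+3\iota)/(s-\iota)}=C|\theta|^{1/\rho_g}.$$

For all other $\theta$, put $f_\theta=\phi$. The divergence is then at most $\nu|\theta|$, which satisfies the same bound with a larger constant. □

**Lemma 4** *Put $z(y)=(1,y')'$. Suppose a Markov chain has transition density $\tau_{Az(y)}f^y$ from state $y$, where $\|A\|\leq1/2$ and $f^y\in N$ depends measurably on $y$. Then it has a stationary version in $\mathcal P(\mu,\eta)$ with $A_0=A$. The total variation distance between the laws of $(Y_0,\dots,Y_T)$ under this version and under the initial condition $Y_{-T}=0$ tends to zero uniformly over all such chains.*

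**Proof.** We use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose a transition kernel $P$ satisfies $PV\leq\gamma V+C_0$, with $V\geq0$ and $\gamma<1$. Suppose also that $P(y,\cdot)$ dominates $\alpha>0$ times a fixed probability measure whenever $V(y)\leq R_0$, for some $R_0>2C_0/(1-\gamma)$. Then $P$ has a unique invariant law, and $P^n(y,\cdot)$ is within $C(1+V(y))\bar\gamma^n$ of it in total variation. Here $C$ and $\bar\gamma<1$ depend only on $\gamma,C_0,R_0$ and $\alpha$.

Take $V(y)=\|y\|$. Since $f^y\leq2\phi$, the first condition holds with $\gamma=1/2$. Since $f^y\geq\phi/2$ and $\ln\phi$ is Lipschitz, the second holds with the density $\phi$ for any $R_0$. All constants are common to the chains considered. Uniqueness of the invariant law implies that the stationary chain is ergodic. □

**Lemma 5** *Assume A1–A3 and fix an entry $(g,k)$. Let $E_{gk}$ be the matrix with a one in that entry and zeros elsewhere. There is $c_0>0$ such that, for all large $T$, every test of $A_0=0$ against $A_0=c_0T^{-\rho_g}E_{gk}$ within $\mathcal P(\mu,\eta)$ has maximal error probability at least $1/4$.*

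**Proof.** Put $\epsilon=c_0T^{-\rho_g}$ and $\theta(y)=\epsilon z_k(y)$. We construct chains covered by Lemma 4, so, at a uniform cost of $o(1)$, we may start them at $Y_{-T}=0$.

It suffices to find a mixture of null laws and an alternative law whose total variation distance is at most $1/4$. The two error probabilities of any test then sum to at least $3/4-o(1)$. Note that $1/\rho_g\leq G+4$, and that $\phi$ has a finite moment of some order $p>G+4$.

*Case 1: (M) holds.* Under the null, let the observations be independent with density $\phi$. Under the alternative, use the transition density $\tau_{\theta(y)e_g}f_{\theta(y)}$, with $f_\theta$ from Lemma 3. By the chain rule, with expectations taken under the null, the divergence between the path laws is at most

$$C\sum_{t=-T}^{T-1}\mathrm E|\theta(Y_t)|^{1/\rho_g}\leq CT\epsilon^{1/\rho_g}=Cc_0^{1/\rho_g}.$$

For small $c_0$, Pinsker's inequality gives the required distance.

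*Case 2: (M) fails.* Some finite mixture $\bar f$ of members of $N$ is axial and has $m(\bar f)\neq0$. Its reflection $\pi_{-I}\bar f$ is also such a mixture, with the opposite location. By A2 and the intermediate value theorem, for every $\theta$ in some interval $[-\theta_0,\theta_0]$ there is a mixture $p_\theta$ of $\phi$ with one of these two densities such that

$$\mu(p_\theta)=\theta e_g.$$

Use the density whose location has the sign of $\theta$, and give it the least weight that works. This weight is monotone in $|\theta|$, so the family is measurable.

We have $\|p_\theta-\phi\|_*\leq\|\bar f-\phi\|_*<\eta$. After reducing $\theta_0$, facts (F1) and (F2) ensure that $f_\theta\equiv\tau_{-\theta e_g}p_\theta$ belongs to $\mathcal O_\eta$, and hence to $N$. For $|\theta|>\theta_0$, put $p_\theta=f_\theta=\phi$.

Under the alternative, use the transition density $\tau_{\theta(y)e_g}f_{\theta(y)}$. Let $Q$ be the path law of the auxiliary chain with transition density $p_{\theta(y)}$. The two transitions agree whenever $|\theta(y)|\leq\theta_0$. Since $p_\theta\leq2\phi$, the distance between the two path laws is at most

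$$Q\Big(\max_{-T\leq t<T}|\theta(Y_t)|>\theta_0\Big)\leq CT\epsilon^p=o(1).$$

It remains to approximate $Q$ by a mixture of null laws. Each $p_\theta$ is a mixture of a fixed finite collection of members of $N$. We can therefore write

$$p_\theta=\int_0^1p_{\theta,\xi}\,d\xi,$$

with $p_{\theta,\xi}\in N$ jointly measurable. Partition $\mathbb R^G$ into cubes of side $h$, and attach independent uniform labels to the cubes. Let $\xi(y)$ be the label of the cube containing $y$. For every fixed labelling, the chain with transition density $p_{\theta(y),\xi(y)}$ satisfies Lemma 4 with $A=0$.

Average the path density of this chain over the labels. On paths for which $Y_{-T},\dots,Y_{T-1}$ lie in different cubes, independence of the labels makes the average equal to the density of $Q$. These states are almost surely distinct under $Q$. For fixed $T$, the $Q$-probability of such paths therefore tends to one as $h\to0$. Choosing $h$ so that this probability exceeds $7/8$ completes the proof. □

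### A2. A measure that depends on the units

Let $G=2$, with the single arrow $1\to2$. Take a nonzero, smooth, odd function $k$ that is supported on $1\leq|v|\leq2$ and is nonnegative for $v>0$. For $\gamma>0$, define

$$\zeta(x)=k(x_1)\begin{pmatrix}\cos(\gamma x_2/x_1)\\ \sin(\gamma x_2/x_1)\end{pmatrix},\qquad F(f,x)=\int\zeta(v)f(v+x)\,dv.$$

Each $\zeta_j$ is bounded, odd in $x_j$, and even in the other coordinate. Hence $F(\phi,0)=0$, and the Jacobian there is diagonal. As $\gamma\to0$,

$$\partial_1F_1(\phi,0)\to\int k(v_1)\,\partial_1\phi(v)\,dv<0,\qquad\gamma^{-1}\partial_2F_2(\phi,0)\to\int\frac{k(v_1)}{v_1}\,v_2\,\partial_2\phi(v)\,dv<0.$$

Fix $\gamma$ small enough that both diagonal entries are negative. The function $F(w,\cdot)$ and its first derivatives are bounded by $C\|w\|_*$. For small $\eta$, the contraction mapping theorem therefore gives a unique zero $\mu(f)$ of $F(f,\cdot)$ in a fixed small ball, with $\mu(f)=O(\eta)$. The argument leading to (9) gives continuity and bounded influence.

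If $B$ is lower triangular with diagonal entries $\pm1$, then $\zeta(Bx)=H_B\zeta(x)$ for an orthogonal matrix $H_B$. In particular, a shear only adds a constant to the angle $\gamma x_2/x_1$. Thus $B\mu(f)+b$ is a zero of $F(\tau_b\pi_Bf,\cdot)$. If both densities lie in $\mathcal O_\eta$, comparing covariance matrices shows that $B$ is bounded, and comparing means shows that $b=O(\eta)$. For small $\eta$ this zero lies in the fixed ball, which proves equivariance under these transformations.

Finally, when $\mu(f)=0$, inequality (6) holds near zero with $W=I$. The score $\zeta$ is bounded and has no smoothing bias. The proof of Theorem 2 therefore applies with $\epsilon=T^{-1/2}$ when $\mathcal A$ is a sufficiently small ball about zero. The bound on $\Pr(\mathcal E_T)$ in the proof of Theorem 3 makes this rate uniform.
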